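# Shuffling and the Gaussian Mechanism Simulate Each Other up to Constant Factors for Bounded Local Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling makes the outputs on two neighboring datasets about as hard to tell apart as two Gaussians. We show that this resemblance holds for all datasets at once. Let $n$ shuffled users answer adaptively chosen $(\epsilon_t,\delta_t)$-locally private randomizers, over arbitrary data and message spaces, with $\epsilon_t\le\bar\epsilon$, $\sum_t\epsilon_t^2\le V$ and $\sum_t\delta_t\le\delta$. For every $K$ we construct one simulator that sees the data only through adaptively chosen averages with Gaussian noise. On every dataset, it reproduces the transcript to within $\delta+Cn^{-K}$ in total variation. The averages satisfy $\mu$-Gaussian differential privacy with $\mu=C\sqrt{V+\log n}/n$, and the order $\sqrt V/n$ is necessary for large $V$. The constant $C$ depends only on $\bar\epsilon$ and $K$, and is not explicit. Conversely, $n$ shuffled users who each send one bit with a common budget $\epsilon\le1$ can simulate $\Omega(\epsilon^2n)$ adaptive averages with unit Gaussian noise, with error $2e^{-\Omega(\epsilon^2n)}$.

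## Introduction

In the shuffle model (Bittau et al. 2017; Cheu et al. 2019; Erlingsson et al. 2019), a server receives locally randomized reports without learning who sent which. This amplifies the local privacy guarantee (Balle et al. 2019; Feldman, McMillan, and Talwar 2021), and the effect has also been studied for personalized budgets (Liu et al. 2023, 2024).

Chen, Cao, and Ge (2024) propose to describe a shuffled, personalized, adaptive process by Gaussian differential privacy (GDP). Their bound has a Berry–Esseen error of order $n^{-1/2}$, which for bounded budgets is as large as the Gaussian parameter itself. Like other amplification theorems, it also concerns one pair of datasets at a time. It leaves a more basic question open: *is the shuffled process a Gaussian mechanism followed by post-processing?*

The obstacle is sampling without replacement. If users are drawn independently, the law of each report is an average over the population, so rejection sampling can produce it from approximate averages (Kasiviswanathan et al. 2011). Under shuffling, the law of the next report is a ratio of permanents, and the difference does not vanish as $n$ grows. For example, let each report be a sign with mean $\theta x$, where $x\in\{\pm1\}$ and the dataset is balanced. The sum of the reports has variance $n$ with replacement and $n(1-\theta^2)$ without.

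We make the following contributions.

Firstly, we answer the question for budgets bounded by a constant (Theorem 1). One simulator works for every dataset, and it uses only noisy averages. Its error is $\sum_t\delta_t$ plus any prescribed inverse power of $n$. Its Gaussian parameter has the optimal order once $\sum_t\epsilon_t^2\ge\log n$. The main step shows that a shuffled transcript is close to a random interleaving of blocks of constant size, whose laws are fixed polynomials in the empirical distribution.

Secondly, we prove a converse for a common budget $\epsilon\le1$ (Theorem 2). For fixed $\epsilon$, three resources therefore simulate one another on every dataset, with constant-factor overhead and any prescribed inverse polynomial error:

- one shuffled pass over the $n$ users;
- $\Theta(n)$ randomized responses from users drawn with replacement;
- $\Theta(n)$ averages with unit Gaussian noise.

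These results are structural. The constant in Theorem 1 is very large, so the theorem does not replace numerical accountants.

## Preliminaries

All spaces are standard Borel and all maps are measurable. A dataset is $D=(x_1,\dots,x_n)\in\mathcal X^n$. Its empirical distribution is $\pi=\pi_D$, and $\pi f=\frac1n\sum_if(x_i)$.

**Definition 1 (Local Differential Privacy).** A randomizer $R$ is $(\epsilon,\delta)$-LDP if $\mathbb P(R(x)\in S)\le e^\epsilon\,\mathbb P(R(x')\in S)+\delta$ for all $x,x'$ and $S$.

**Definition 2 (Shuffled Process).** A secret uniform permutation $\sigma$ is drawn. At step $t\in[n]$, the server uses its own randomness and $z_1,\dots,z_{t-1}$ to choose an $(\epsilon_t,\delta_t)$-LDP randomizer $R_t$. It then receives $z_t\sim R_t(x_{\sigma(t)})$. The process has *parameters* $(\bar\epsilon,V,\delta)$ if, on every transcript,
$$\max_t\epsilon_t\le\bar\epsilon,\qquad \sum_t\epsilon_t^2\le V,\qquad \sum_t\delta_t\le\delta .$$

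This is the process of Chen, Cao, and Ge, except that the budgets may also be adaptive.

**Definition 3 (Gaussian Averaging Process).** The server adaptively asks a bounded number of queries $(f,s)$, where $f:\mathcal X\to[-1,1]$ and $s\ge0$ is the *strength*. The answer is $s\,\pi f+N(0,1)$ and the *cost* is $s^2$. The process has *budget* $W$ if its total cost never exceeds $W$.

A *coin* for $f:\mathcal X\to[-1,1]$ is a fresh random sign with mean $\pi f/2$. It is the randomized response, with budget $\log3$, of a user drawn with replacement.

**Definition 4 (Simulation).** A process $\mathcal B$ *simulates* $\mathcal A$ with error $\Delta$ if one randomized map $\mathrm{proc}$ satisfies $TV(\mathcal A(D),\mathrm{proc}(\mathcal B(D)))\le\Delta$ for all $D\in\mathcal X^n$.

### Privacy Tools

The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. Let $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$, with $G_\mu(\alpha)=0$ for $\alpha\ge1$. A mechanism is $\mu$-GDP if $T\ge G_\mu$ for all datasets that differ in one record (Dong, Roth, and Su 2022).

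A Gaussian averaging process with budget $W$ is $(2\sqrt W/n)$-GDP. This and the other facts we use are stated in the Appendix.

## Privacy Analysis of the Shuffled Process

Fix $\bar\epsilon>0$ and an integer $K\ge1$, and put $\Lambda=e^{\bar\epsilon}$ and $J=2K+1$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\bar\epsilon$ and $K$. We condition on the server's randomness, which a simulator can draw itself.

By Fact 2, at a total cost of $\delta$ in total variation, we may assume that $R_t(x)$ has a density
$$g_t(z,x)\in[e^{-\epsilon_t},e^{\epsilon_t}]$$
with respect to a probability measure $\nu_t$ that does not depend on $x$. Let $P_0$ be the law of the transcript when every $z_t$ is drawn from $\nu_t$.

### Forms and Blocks

A *view* is a pair $v=(R,z)$, where $R=(\nu,g)$ is a randomizer that the process may use and $z$ is a message. We add a trivial view $\varnothing$, whose randomizer has a single message and $g=1$.

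A *strategy* is a bounded function $a$ of a view such that $\int a(R,z)\,\nu(dz)=a(\varnothing)$ for every $R$. It is *centered* if $a(\varnothing)=0$. The constant function $\mathbf 1$ and the functions $g_x(v)=g(z,x)$ are strategies.

For symmetric functions $F$ of $s$ views and $G$ of $s'$ views, the product $FG$ is the average of $F(v_S)G(v_{S^c})$ over all $S\subseteq[s+s']$ of size $s$. A *form* of degree $s$ is a finite linear combination of products of $s$ strategies. Thus the forms make up the symmetric algebra over the space of strategies.

Let $\|F\|$ be the infimum of $\sum|\text{coefficient}|\prod_l\sup|a_l|$ over all representations of $F$. This norm is submultiplicative and bounds $|F|$ pointwise. A form of degree $n$ can be evaluated on the views of a transcript, and we put $\|F\|_1=\mathbb E_{P_0}|F|$. The shuffled transcript has density
$$g_{x_1}g_{x_2}\cdots g_{x_n}\tag{1}$$
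with respect to $P_0$.

A *block* of size $m$ is a nonnegative form $B$ of degree $m$ with $B(\varnothing,\dots,\varnothing)=1$. Put
$$b_l=B(v_1,\dots,v_l,\varnothing,\dots,\varnothing),\qquad\text{so that}\qquad\int b_l\,\nu_l(dz_l)=b_{l-1}.\tag{2}$$
A product of blocks of total size $n$ is the density of the following process. Distribute the $n$ steps uniformly among the blocks. At the $l$-th step of a block, draw the message with density $b_l/b_{l-1}$.

We compare forms through their terms of low order. Let $\mathcal J$ be the symmetric algebra over the centered strategies, with all terms of degree above $J$ set to zero. For a strategy $p$ with $p(\varnothing)=1$, let $[\cdot]_p$ be the algebra homomorphism into $\mathcal J$ given on strategies by
$$[a]_p=a(\varnothing)+\big(a-a(\varnothing)p\big).$$
Here the first summand has degree zero and the second has degree one. Write $[F]=[F]_{\mathbf 1}$. Elements of $\mathcal J$ with constant term one have inverses and logarithms, given by finite series.

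Two elementary identities will be used twice. The first is polarization:
$$\varphi_1\cdots\varphi_j=\frac1{2^jj!}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\Big(\sum_is_i\varphi_i\Big)^j .$$
For the second, let $|y_1|,\dots,|y_r|\le M$, let $Y=r^{-1/2}\sum_ty_t$, and let $e_j$ be the elementary symmetric polynomial. Since $|\sum_ty_t^i|\le M^ir^{i/2}$ for $i\ge2$, Newton's identities give, for $2\le j\le r$,
$$u_j:=r^{j/2}\frac{e_j(y)}{\binom rj}=\beta Y^j+O_{j,M}\big((1+|Y|)^{j-2}\big),\qquad 1\le\beta\le e^j.\tag{3}$$

### Privacy Amplification Effect

The first lemma says that terms of high order are almost invisible in the transcript. It combines the privacy blanket of Balle et al. (2019) with moment matching, as used for sums of indicators by Daskalakis and Papadimitriou (2015).

**Lemma 1.** *Let $F$ be a form of degree $s$ with $[F]=0$. Let $Q$ be a product of blocks of total size $n-s$, each of size at most $m$ and pointwise at least $c_*\in(0,1)$. Then*
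$$\|FQ\|_1\le C^s\|F\|\,n^{-(J+1)/2},\qquad C=C(J,m,c_*).$$

**Proof.** If $s>n/2$, the bound $\|FQ\|_1\le\|F\|$ suffices. Let $s\le n/2$.

In a representation of $F$, write each strategy $a$ as $a(\varnothing)\mathbf 1$ plus a centered strategy. This multiplies the total weight by at most $3^s$. The terms with at most $J$ centered factors cancel, because $[F]=0$. In each other term, polarize $J+1$ of the centered factors. So $F$ is a combination, of total weight at most $C^s\|F\|$, of forms $\varphi^{J+1}F'$ with $\varphi$ centered, $|\varphi|\le1$ and $|F'|\le1$.

Each factor of $Q$ equals $c_*$ times a power of $\mathbf 1$ plus $1-c_*$ times a block. Hence $Q$ is a mixture of forms $\mathbf 1^iQ'$, where $Q'$ is a product of blocks and $i$ stochastically dominates $\mathrm{Bin}(\lceil n/2m\rceil,c_*)$.

Put $r=i+J+1$. Fix the set $S$ of $r$ steps occupied by $\varphi^{J+1}\mathbf 1^i$, fix the steps of the other factors, and bound $|F'|$ by one. The contribution is at most $r^{-(J+1)/2}\,\mathbb E|u_{J+1}|$, where $y_t=\varphi(v_t)$ for $t\in S$. The expectation refers to a process that draws $z_t$ from $\nu_t$ at every $t\in S$. So the $y_t$ are bounded martingale differences, and (3) with Azuma's inequality gives $\mathbb E|u_{J+1}|\le C$. Finally, a Chernoff bound gives $\mathbb E\,r^{-(J+1)/2}\le Cn^{-(J+1)/2}$. ∎

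The next lemma is the central construction. It provides a positive $(m/n)$-th power of the density (1), correct up to degree $J$.

**Lemma 2.** *For every $m\ge m_0(\bar\epsilon,J)$ there are constants $c_*,C>0$, depending only on $\bar\epsilon,J,m$, and a block $B_\pi$ of size $m$ for each finitely supported probability measure $\pi$, such that:*

*(a) $B_\pi\ge c_*$ pointwise, and $B_\pi(v,\varnothing,\dots,\varnothing)=\int g_x(v)\,\pi(dx)$.*

*(b) $\log[B_\pi]=m\int\log[g_x]\,\pi(dx)$.*

*(c) $\|B_\pi\|\le C$ and $\|B_\pi-B_{\pi'}\|\le C\,TV(\pi,\pi')$.*

*(d) $B_\pi(v_1,\dots,v_m)$ is a fixed finite linear combination of terms $\mathbb E\prod_a\pi h_a$. Each $h_a$ is a product of functions $g_l(z,\cdot)-1$. Here $z$ is $z_l$ or one of finitely many independent auxiliary draws from $\nu_l$, and $\mathbb E$ averages over these draws. The expression depends only on $\bar\epsilon,J,m$.*

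The proof is in the Appendix. From now on $m=m_0$. We assume $n\ge m$ and write $n=m'+Nm$ with $m\le m'<2m$. Let $B'_\pi$ be the block of size $m'$.

**Lemma 3.** *For every dataset with empirical distribution $\pi$,*
$$\big\|g_{x_1}\cdots g_{x_n}-B'_\pi B_\pi^N\big\|_1\le Cn^{-K}.$$

**Proof.** For $0\le k\le N$, let $\pi_k$ be the empirical distribution of the first $m'+km$ records. Put
$$S_k=B'_{\pi_k}B_{\pi_k}^k,\qquad H_k=S_k\prod_{i>m'+km}g_{x_i}.$$
By Lemma 2(b), $[S_k]=\prod_{i\le m'+km}[g_{x_i}]$. Each $g_x$ is a block of size one and is at least $1/\Lambda$. So Lemma 1 shows that $H_0$ is within $Cn^{-(J+1)/2}$ of (1).

Fix $k<N$. Let $B=B_{\pi_k}$ and $\Delta=B_{\pi_{k+1}}-B$, and let $G$ be the product of the next $m$ factors $g_{x_i}$. Then $\|\Delta\|\le C/(k+1)$, and $[\Delta]$ has no constant term. With $k'=\min(k,J)$, the binomial theorem gives
$$S_{k+1}-S_kG=F_*B^{k-k'}+\sum_{J<q\le k+1}F_qB^{k+1-q},$$
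where
$$F_q=\binom{k+1}qB'_{\pi_{k+1}}\Delta^q,\qquad F_*=\sum_{q\le\min(J,k+1)}F_qB^{k'+1-q}-B'_{\pi_k}B^{k'}G .$$
The form $F_q$ has degree $m'+qm$ and norm at most $C^{q+1}/q!$. Hence $F_*$ has bounded degree and bounded norm.

For $q>J$ we have $[F_q]=0$. Since $[S_{k+1}-S_kG]=0$ and $[B]$ is invertible, also $[F_*]=0$. Lemma 1 therefore applies to every term, and
$$\|H_{k+1}-H_k\|_1\le\Big(C+\sum_q\frac{C^{q+1}}{q!}\Big)n^{-(J+1)/2}.$$
There are at most $n$ such steps, and $(J+1)/2=K+1$. ∎

It remains to run the block process without knowing $\pi$. The proof of the next lemma is also in the Appendix.

**Lemma 4.** *A transcript with density $B'_\pi B_\pi^N$ can be sampled exactly by a procedure that accesses the data in any one of the following ways. Each bound fails with probability at most $Cn^{-K}$.*

*(i) At most $Cn$ Gaussian queries, of total cost at most $C(V+\log n)$.*

*(ii) At most $Cn$ coins.*

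*(iii) At most $Cn$ Gaussian queries of strength one.*

*In (ii) and (iii), every queried function is a bounded multiple of a product of at most $C$ functions $g_t(z,\cdot)-1$.*

**Theorem 1 (Gaussian Simulation).** *For all $\bar\epsilon$ and $K$ there is $C=C(\bar\epsilon,K)$ with the following property. Every shuffled process on $n\ge2$ users with parameters $(\bar\epsilon,V,\delta)$ is simulated, with error*
$$\Delta=\delta+Cn^{-K},$$
*by a Gaussian averaging process that is $\mu$-GDP with*
$$\mu=\frac{C\sqrt{V+\log n}}n .$$
*It is also simulated with error $\Delta$ by $Cn$ coins, and by $Cn$ Gaussian queries of strength one.*

**Proof.** For $n<m$ the claim is trivial once $C\ge m^K$. Otherwise, run the procedure of Lemma 4, and stop with an arbitrary output if the next query would exceed one of its bounds. Fact 2 contributes error $\delta$. Lemma 3 and the stopping rule each contribute $Cn^{-K}$. The value of $\mu$ follows from Fact 1. ∎

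In particular, for datasets that differ in any number $k$ of records, the shuffled process $\mathcal A$ satisfies
$$T(\mathcal A(D),\mathcal A(D'))(\alpha)\ge G_{k\mu}(\alpha+\Delta)-\Delta .$$
The additive error does not grow with $k$.

The order of $\mu$ is optimal, even among simulators of any other kind.

**Proposition 1.** *Fix budgets $\epsilon_t$, put $\theta_t=\tanh(\epsilon_t/2)$, and suppose $\Theta=\sum_t\theta_t^2\ge100$. Every $\mu$-GDP mechanism that simulates shuffled binary randomized response with error $1/4$ has $\mu\ge\sqrt\Theta/(11n)$.*

**Proof.** Records and reports are signs, and $z_t$ has conditional mean $\theta_tx_{\sigma(t)}$. The statistic $\sum_t\theta_tz_t$ has mean $\Theta\cdot\frac1n\sum_ix_i$. Its variance is at most $\Theta+\sum_t\theta_t^4\le2\Theta$, because draws without replacement are negatively correlated.

Starting from the all-minus dataset, flip $k=\lceil10n/\sqrt\Theta\rceil\le n$ records. The mean moves by at least $20\sqrt\Theta$. By Chebyshev's inequality, the two transcripts are at total variation distance at least $0.96$. The simulated transcripts are then at distance at least $0.46$. By group privacy this distance is at most $k\mu/\sqrt{2\pi}$, so $k\mu\ge1$. Finally, $k\le11n/\sqrt\Theta$. ∎

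For bounded budgets, $\Theta$ has the same order as $\sum_t\epsilon_t^2$. We now state the converse, which is proved in the Appendix.

**Theorem 2 (Converse).** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$. Every adaptive process that uses at most $c\epsilon^2n$ coins and Gaussian queries of strength one is simulated, with error $2e^{-c\epsilon^2n}$, by a shuffled process in which each user sends one $(\epsilon,0)$-LDP bit.*

### Comparison with Existing Results

**Pairwise reductions.** The clone reduction of Feldman, McMillan, and Talwar (2021) covers adaptive processes, but its post-processing map depends on the two datasets being compared. So does the map of Chen, Cao, and Ge (2024). Our simulator knows nothing about the dataset. For a single neighboring pair with a common budget, the clone bounds remain numerically stronger, and they also cover growing budgets.

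**Gaussian asymptotics.** Shvets (2026) finds the local privacy curve of a neighboring pair to within $O(1/n)$, for binary data, interior compositions and a fixed finite alphabet. That paper also points out that an error of order $n^{-1/2}$ is too coarse to certify privacy. Takagi and Liew (2026) give asymptotic upper and lower bounds for a fixed randomizer. Neither work gives a simulation.

**Central limit theorems.** For $k$ possible messages and no adaptivity, the shuffled histogram is close to a rounded Gaussian when its variances are large compared with a power of $k$ (Valiant and Valiant 2011; Daskalakis et al. 2016; Diakonikolas, Kane, and Stewart 2016). The covariance depends on the data, and skewness generally keeps the error at order $n^{-1/2}$ or more. Theorem 1 gives up a constant factor in the noise. In return it allows adaptivity, has no dependence on $k$, and reaches every polynomial rate.

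**Independent sampling.** The equivalence of local privacy and statistical queries (Kasiviswanathan et al. 2011) assumes independent records. Han and Niles-Weed (2024) bound the divergence between a permutation mixture and its independent counterpart, but the example in the Introduction shows that it need not tend to zero. Lemma 3 removes this gap by using blocks in place of single draws.

## Applications

### Application to Mean and Frequency Estimation

**Mean estimation.** Let $x_i\in[-1,1]$, $\epsilon\le1$ and $w=\lfloor c\epsilon^2n\rfloor\ge1$. Apply Theorem 2 to the average of $w$ queries with $f(x)=x$. This gives an adaptive one-bit shuffled protocol whose output is within $2e^{-c\epsilon^2n}$ of $N(\frac1n\sum_ix_i,1/w)$ on every dataset. Gaussian confidence intervals for this output therefore have their nominal coverage up to that error.

**Frequency estimation.** Budgets may also be attached to users rather than to steps.

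**Theorem 3.** *Suppose that user $i$ applies an $(\epsilon^{(i)},0)$-LDP randomizer $M_i$ and the reports are then shuffled. Suppose that all laws $M_i(x)$ have densities in $[e^{-\bar\epsilon},e^{\bar\epsilon}]$ with respect to one probability measure. Then one Gaussian averaging process on the records $(i,x_i)$ simulates the reports with error $Cn^{-K}$. For every $i$, it is $(C\epsilon^{(i)}/\sqrt n)$-GDP with respect to changes of $x_i$. Here $C=C(\bar\epsilon,K)$.*

**Proof.** The reports form a shuffled process with the single randomizer $(i,x)\mapsto M_i(x)$. Apply Lemmas 3 and 4(iii), stopping after $Cn$ queries. Changing $x_i$ changes each density value by at most $C\epsilon^{(i)}$. It therefore changes each queried average by at most $C\epsilon^{(i)}/n$. Compose the $Cn$ answers by Fact 1. ∎

The density condition holds for personalized $k$-ary randomized response with budgets at most $\bar\epsilon$, for every $k$, with respect to the uniform measure.

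### Personalized Private Stochastic Gradient Descent

One epoch of SGD, with locally privatized gradients and clients in random order, is a shuffled process. Suppose that each of $E$ epochs has parameters $(\bar\epsilon,V,\delta)$ and uses a fresh permutation. Applying Theorem 1 to each epoch simulates the whole trajectory, with error $E\Delta$, by a $\sqrt E\mu$-GDP Gaussian averaging process. This argument does not cover a permutation that is reused across epochs.

Conversely, consider $S$ steps of full-batch gradient descent with gradients in $[-1,1]^d$ and noise $N(0,I/w)$ on the average gradient, where $w$ is a positive integer. If $\epsilon\le1$ and $Sdw\le c\epsilon^2n$, Theorem 2 reproduces the trajectory from one shuffled pass with one bit per client, with error $2e^{-c\epsilon^2n}$.

## Conclusion and Future Work

For bounded budgets, a shuffled adaptive process is a post-processing of Gaussian averages, up to an error of $\delta+Cn^{-K}$. For a common budget $\epsilon\le1$, the reverse simulation holds as well.

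Three questions remain open. We do not know whether the constant in $\mu$ can be of order $e^{\bar\epsilon/2}$, as in pairwise amplification. We do not know whether it can be made independent of $K$. We have also not proved a matching converse for budgets of very different sizes.

## Appendix

### Facts

**Fact 1.** Adaptively chosen Gaussian mechanisms with adaptively chosen parameters $\mu_j$ are jointly $\mu$-GDP, provided that $\sum_j\mu_j^2\le\mu^2$ always holds (Smith and Thakurta 2022; Koskela, Tobaben, and Honkela 2023). A $\mu$-GDP mechanism is $k\mu$-GDP for groups of size $k$ (Dong, Roth, and Su 2022).

A query of strength $s$ has $\mu_j\le2s/n$.

**Fact 2** (see Feldman, McMillan, and Talwar 2021). If $R$ is $(\epsilon,\delta)$-LDP and $\nu=R(x_0)$, then each $R(x)$ is within $\delta$ in total variation of a law whose $\nu$-density lies in $[e^{-\epsilon},e^\epsilon]$.

To see this, drop the singular part of $R(x)$ and clip its density. This removes mass at most $\delta$ and adds mass at most $\delta$. Then restore total mass one by moving the density toward one endpoint of the interval. Applying the fact at every step changes the transcript by at most the bound on $\sum_t\delta_t$, by coupling.

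**Fact 3** (Nacu and Peres 2005, Theorem 1). For every $\eta>0$, an event of probability $2\beta$ can be generated from independent events of unknown probability $\beta\in[0,\frac12-\eta]$. The number of inputs has exponential tails, uniformly in $\beta$.

### Proof of Lemma 2

Fix an integer $h\ge\Lambda^2+1$. Put $r=\lfloor m/h\rfloor$, $k=m-r$ and $\gamma=\sqrt{m/k}$, so that $1\le\gamma\le1+1/(2\Lambda^2)$. Limits are taken as $m\to\infty$. In Steps 1–3, constants do not depend on $m$ or $\pi$.

Let $p=\int g_x\,\pi(dx)$, and let $X_1,X_2,\dots$ be independent with law $\pi$. Put $\psi_l=g_{X_l}-p$ and $M_j=\mathbb E\psi_1^j$, so that $M_1=0$. We construct $B_\pi$ with
$$[B_\pi]_p=\Gamma:=\exp\Big(m\sum_{j=2}^J\frac{(-1)^{j+1}}jM_j\Big)=\exp\Big(m\int\log[g_x]_p\,\pi(dx)\Big).\tag{4}$$

Equation (4) implies (b). Indeed, let $\tau$ be the endomorphism of $\mathcal J$ that sends each centered $\varphi$ to $\varphi/[p]$. Every form $F$ of degree $s$ satisfies $[F]=[p]^s\tau([F]_p)$, as one checks on strategies. Apply this to $B_\pi$ and to $g_x$, and take logarithms. Equation (4) also gives the identity in (a), because $\Gamma$ has no term of degree one.

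**Step 1: matching the covariance.** Let $\bar\psi=\frac1k\sum_{l\le k}\psi_l$, and set
$$w_l=p+\gamma(\psi_l-\bar\psi),\qquad A^\circ=\mathbb E[w_1\cdots w_k].$$
With $P_j=\sum_{l\le k}(\psi_l-\bar\psi)^j$ we have $P_1=0$ and
$$[A^\circ]_p=\mathbb E\exp\Big(\sum_{j=2}^J\frac{(-1)^{j+1}}j\gamma^jP_j\Big).$$
This is a polynomial in $M_2,\dots,M_J$ whose coefficients do not depend on $\pi$. *Rescale* it by dividing its part of degree $j$ by $r^{j/2}$. We claim that the rescaled coefficients converge to those of $\exp(-hM_2/2)$.

Let $\Sigma_j=r^{-j/2}\sum_{l\le k}\psi_l^j$. For $j\ge2$, the difference $r^{-j/2}P_j-\Sigma_j$ is a polynomial in the $\Sigma_i$ with coefficients $O(1/r)$. The expectation of a product of $\Sigma_i$'s of total degree $d$ is a sum over the ways to group its factors by equal index $l$. A grouping into $q$ groups contributes a monomial in the $M_j$ with coefficient
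$$k(k-1)\cdots(k-q+1)\,r^{-d/2}.$$
Groups of degree one vanish, so $q\le d/2$ and all coefficients are bounded. The $O(1/r)$ terms are therefore negligible. Among products of $\Sigma_j$ with $j\ge2$, only the powers of $\Sigma_2$ survive, and $\mathbb E\Sigma_2^q\to((h-1)M_2)^q$. Since $\gamma^2(h-1)\to h$, the claim follows.

The rescaled $\Gamma$ has the same limit. Hence the rescaled quotient $T^\circ=\Gamma/[A^\circ]_p$ tends to $1$, coefficient by coefficient. Polarizing its monomials gives
$$T^\circ=1+\sum_\alpha c_\alpha r^{j_\alpha/2}\,\mathbb E\varphi_\alpha^{j_\alpha},\qquad c_\alpha\to0 .$$
Here $\alpha$ ranges over a fixed finite set, $2\le j_\alpha\le J$, and each $\varphi_\alpha$ is a fixed linear combination of $\psi_1,\dots,\psi_J$. The $c_\alpha$ do not depend on $\pi$.

**Step 2: a positive correction.** Put $L=2J$ and define a form of degree $r$ by
$$U^\circ=p^r+\sum_\alpha\mathbb E\Big[c_\alpha r^{j_\alpha/2}\varphi_\alpha^{j_\alpha}p^{r-j_\alpha}+|c_\alpha|\,r^{L/2}\varphi_\alpha^Lp^{r-L}\Big].$$
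Since $L>J$, we have $[U^\circ]_p=T^\circ$. At any $r$ views, the bracket equals
$$\prod_tp(v_t)\cdot\big(c_\alpha u_{j_\alpha}+|c_\alpha|u_L\big),$$
where the $u_j$ are computed from the bounded numbers $y_t=\varphi_\alpha(v_t)/p(v_t)$. As $L$ is even and larger than $j_\alpha$, (3) gives $|u_{j_\alpha}|\le u_L+C$. So for large $m$, pointwise,
$$U^\circ\ge\Big(1-C\sum_\alpha|c_\alpha|\Big)p^r\ge\tfrac34p^r .$$

**Step 3: making the first factor positive.** Put $c_0=1/(4\Lambda)$. We have $|w_l|\le3\Lambda$ and $p+\gamma\psi_l\ge2c_0$. Thus $w_l(v)<c_0$ forces $\gamma\bar\psi(v)>c_0$. By Hoeffding's inequality, this has probability at most $e^{-cr}$ for each fixed view $v$.

Choose polynomials $q_1,q_2$ such that $q_1(w)$ is within $e^{-r}$ of $\max(w,c_0)$ on $[-3\Lambda,3\Lambda]$, and $q_2(Z)$ is within $e^{-r}$ of $1/Z$ on $[\frac12,4\Lambda]$. Define
$$Z_l(R)=\int q_1(w_l(R,z))\,\nu(dz),\qquad w_l^\sharp=q_1(w_l)\,q_2(Z_l)+1-Z_l\,q_2(Z_l).$$
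For large $m$ we have $Z_l\in[\frac12,4\Lambda]$. Then $w_l^\sharp$ is a strategy with $w_l^\sharp(\varnothing)=1$ and $c_0/(8\Lambda)\le w_l^\sharp\le C$. At $v=(R,z)$,
$$|w_l^\sharp-w_l|(v)\le C\Big(e^{-r}+\mathbb 1\{w_l(v)<c_0\}+\nu\{z':w_l(R,z')<c_0\}\Big).$$
Hence $\mathbb E|w_l^\sharp-w_l|(v)\le Ce^{-cr}$ for every $v$.

Let $A=\mathbb E[w_1^\sharp\cdots w_k^\sharp]$. Measure an element of $\mathcal J$ by the sum of the pointwise suprema of its homogeneous parts. This norm is submultiplicative. In it, $[A]_p-[A^\circ]_p$ has size at most $Cr^Je^{-cr}$, while $\Gamma$, $[A]_p^{-1}$ and $[A^\circ]_p^{-1}$ have size polynomial in $r$. Therefore
$$\Gamma/[A]_p-T^\circ=\sum_{j=1}^JE_j,\qquad\sup|E_j|\to0$$
uniformly in $\pi$, where $E_j$ has degree $j$. Set
$$U=U^\circ+\sum_{j=1}^JE_jp^{r-j},\qquad B_\pi=AU .$$
For $m\ge m_0$ we have $U\ge\frac12p^r$, so $B_\pi$ is bounded below by a positive constant. Also $[U]_p=\Gamma/[A]_p$, so (4) holds. This proves (a) and (b).

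**Step 4: dependence on $\pi$.** Now fix $m$. Products of expectations can be written as single expectations over independent copies. So $B_\pi$ is a fixed finite linear combination of forms $\mathbb E[a_1\cdots a_m]$, taken over a fixed number of the $X_i$. Each strategy $a_l$ is a fixed polynomial in $p$, the $g_{X_i}$, and $\nu$-integrals of such polynomials.

For given $X_i$, these strategies are bounded and Lipschitz in $p$ in the supremum norm. Replacing $\pi$ by $\pi'$ changes $p$ and the joint law of the $X_i$ by at most $C\,TV(\pi,\pi')$. This proves (c).

For (d), substitute $g=1+(g-1)$ and expand. Write each product of $\nu$-integrals as an average over independent auxiliary messages. The expectation over the independent $X_i$ then factors into averages under $\pi$. ∎

### Sampling Rules

An *estimator* for a number is a routine whose output is bounded by a constant and has that number as its mean. For bounded $\ell\ge0$, a routine has *load* $\ell$ if its cost $X$ satisfies $\mathbb E(e^{\lambda X}-1)\le C\ell$ given the past, for constants $\lambda,C>0$.

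**(R1) Repetition.** *Running routines of load $\ell$ a random number $N$ of times has load $\ell$, if $N$ is a stopping time with uniformly exponential tails.*

Let $S_i$ be the cost of the first $i$ runs, with cost zero after stopping. Telescoping and the Cauchy–Schwarz inequality give
$$\mathbb E(e^{\lambda'S_N}-1)\le C\ell\sum_i\mathbb P(N\ge i)^{1/2}\big(\mathbb Ee^{2\lambda'S_{i-1}}\big)^{1/2}.$$
By Jensen's inequality, $\mathbb Ee^{2\lambda'S_{i-1}}\le(1+C\ell)^{2i\lambda'/\lambda}$. So the sum converges for small $\lambda'$.

**(R2) Thinning.** *An estimator of load one with values $O(\ell)$ gives an estimator of load $\ell$.*

Run it with probability $\min(\ell,1)$ and divide by that probability. Otherwise return zero.

**(R3) Exact events.** *An estimator for $\beta\in[\eta,1-\eta]$ gives an event of probability exactly $\beta$, with the same load.*

If its values lie in $[-M,M]$ with $M\ge1$, it gives an event of probability $(M+\beta)/(2M)$. Multiply this probability by $2M/(M+1)$, complement, multiply by $M+1$, and complement again. Both products stay bounded away from one. So each multiplication can be done by thinning followed by boundedly many uses of Fact 3.

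**(R4) Reciprocals.** *Under the same assumption there is an estimator for $1/\beta$, with the same load.*

In each round, return $2/\eta$ with probability $\eta/2$. Otherwise use (R3) to return zero with probability $(\beta-\eta/2)/(1-\eta/2)$. Each round stops with probability $\beta$, so the mean is $1/\beta$.

**(R5) Analytic functions.** *Let $H(u)=\sum_jH_ju^j$ have real coefficients and be analytic and bounded on $|u|\le\frac34$. An estimator for $u\in[-\frac14,\frac14]$ gives one for $H(u)$, with the same load.*

By (R3) we can generate signs of mean $2u$. Choose $j\ge0$ with probability $\frac13(\frac23)^j$, and return $3(\frac34)^jH_j$ times a product of $j$ such signs. Cauchy's estimate shows that this is bounded.

**(R6) Coins from Gaussians.** *A coin can be generated with load one from queries of strength one.*

If $Y$ answers the query $(f/4,1)$, then $\sqrt e\sin Y$ has mean $\sin(\pi f/4)$. Apply (R5) with $H=2\arcsin$, and then (R3).

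**(R7) Small functions.** *If $|f|\le s$ with $s>0$ bounded, then $\pi f$ has an estimator of load $s^2$.*

The query $(f/s,s)$ has cost $s^2$ and gives an estimator for $\sin(\pi f)$, as in (R6). The remainder is
$$\pi f-\sin(\pi f)=\sum_{j\ge1}\frac{(-1)^{j+1}(2s)^{2j+1}}{(2j+1)!}\Big(\frac{\pi f}{2s}\Big)^{2j+1}.$$
Choose $j$ with probability $2^{-j}$ and multiply $2j+1$ coins for $f/s$. This gives an estimator for the remainder with load one and values $O(s^2)$. Apply (R2).

### Proof of Lemma 4

The procedure distributes the steps among the blocks at random. Consider the $l$-th step of a block, and index the block's steps by $1,\dots,l$. We must sample from the density $b_l/b_{l-1}$ with respect to $\nu_l$, where $c_*\le b_l,b_{l-1}\le C$. As in Kasiviswanathan et al. (2011), we use rejection sampling with proposals $z\sim\nu_l$.

For (ii), draw the auxiliary messages in Lemma 2(d) and replace each average $\pi h_a$ by an independent rescaled coin. This is an estimator for $b_l$. By (R3) we can accept with probability exactly $b_l/(2C)$. By (R1), the number of coins per step has a bounded exponential moment. So the total is at most $Cn$ except with probability $e^{-n}$. Part (iii) follows from (R6).

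For (i), put $f=g_l(z,\cdot)-1$ and $\ell=\epsilon_l\sum_{s\le l}\epsilon_s$. Write
$$\frac{b_l}{b_{l-1}}=1+\pi f+\frac{\omega}{b_{l-1}},\qquad\omega=b_l-b_{l-1}(1+\pi f).$$
Since $|f|\le\Lambda\epsilon_l$, rule (R7) estimates $\pi f$ with load $\epsilon_l^2\le\ell$.

The quantity $\omega$ has an expansion as in Lemma 2(d). Making a view trivial deletes exactly the terms that contain a factor from that step. Now $\omega$ vanishes when $v_l$ is trivial. By Lemma 2(a), it also vanishes when $v_1,\dots,v_{l-1}$ are all trivial. By inclusion–exclusion, $\omega$ is the sum of the terms that contain both a factor from step $l$ and a factor from an earlier step.

A factor from step $s$ is bounded by $\Lambda\epsilon_s$. Rescaling each coin by the corresponding bounds gives an estimator for $\omega$ with load one and values $O(\ell)$. Multiply it by an independent estimator for $1/b_{l-1}$ from (R4), and apply (R2). Altogether, $b_l/b_{l-1}$ has an estimator of load $\ell$. This ratio lies between two positive constants, so (R3) and (R1) complete the step with load $\ell$.

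The value of $\ell$ is known before the step begins. Blocks have size below $2m$, so by Cauchy–Schwarz these values sum to at most $2mV$. The total cost $X$ therefore satisfies $\mathbb Ee^{\lambda X}\le e^{CV}$, and Markov's inequality gives the cost bound. Charging one unit per query bounds the number of queries in the same way. ∎

### Proof of Theorem 2

All constants here are absolute. Put $\theta=\tanh(\epsilon/2)$ and $\kappa=\theta/288$. A *weak coin* for $f$ is a fresh sign with mean $\kappa\,\pi f$.

**Step 1: reduction to $n$ weak coins.** Charge $\kappa^2$ per weak coin, and let $a=\pi f$.

To generate a coin, add weak coins until their sum reaches $\pm k$, where $k=\lfloor1/(8\kappa)\rfloor$. Any $k^2$ steps leave the interval with probability bounded below, so this has load one. By the gambler's ruin formula, the final sign has mean
$$u=\tanh\big(k\operatorname{artanh}(\kappa a)\big)\in[-\tfrac14,\tfrac14].$$
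The inverse map $a=\kappa^{-1}\tanh(k^{-1}\operatorname{artanh}u)$ is analytic and bounded on $|u|\le\frac34$, uniformly in $\kappa$. So (R5) and (R3) give a coin with load one.

To generate $N(a,1)$, propose $y$ with density proportional to $e^{-y^2/2+2|y|}$. Draw a $\mathrm{Poisson}(4|y|)$ number of coins, and accept if all of them equal the sign of $y$. The acceptance probability is $e^{ay-2|y|}$, so an accepted proposal has law $N(a,1)$. This also has load one.

By Markov's inequality, for small $c$ the whole process needs at most $n$ weak coins, except with probability $e^{-c\epsilon^2n}$. It now suffices to simulate $n$ adaptive weak coins $y_1,\dots,y_n$ with error $2^{-n}$. Condition on the server's randomness, so that the query $f_t$ is a function of $y_1,\dots,y_{t-1}$. Let $F_D$ be the law of $y$ on the dataset $D$.

**Step 2: random datasets.** Suppose first that the records are independent with an arbitrary law $\rho$. Then $(y_1,\dots,y_t)$ has probability $2^{-t}Z([t])$, where
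$$Z(S)=\mathbb E\prod_{s\in S}(1+\kappa y_s\,\pi_Df_s).$$
By the moment–cumulant formula, $Z(S)$ is the sum of $\prod_Ia_I$ over all families of disjoint nonempty sets $I\subseteq S$, where
$$a_I=\kappa^{|I|}n^{1-|I|}\Big(\prod_{s\in I}y_s\Big)\operatorname{cum}_\rho(f_s:s\in I).$$
We use the standard ratio recursion for such polymer sums (Gruber and Kunz 1971).

Treat the moments $\rho(\prod_{s\in I}f_s)$ as formal variables $\xi_I$. Give power series in these variables the submultiplicative norm $\|\sum c_\alpha\xi^\alpha\|=\sum|c_\alpha|L^{|\alpha|}$, with $L=18/\theta$. A cumulant of order $j$ has degree at most $j$, and the absolute values of its coefficients sum to at most $2^jj!$. Since $4\kappa L=1/4$,
$$\sum_{I\ni t}2^{|I|-1}\|a_I\|\le\sum_{j\ge1}\frac{n^{j-1}}{(j-1)!}\,2^{j-1}(2\kappa L)^jj!\,n^{1-j}=\frac12\sum_{j\ge1}j4^{-j}<\frac12 .$$
For $t\in S$,
$$\frac{Z(S)}{Z(S\setminus t)}=1+\sum_{t\in I\subseteq S}a_I\,\frac{Z(S\setminus I)}{Z(S\setminus t)} .$$
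We show by induction on $|S|$ that the sum has norm at most $1/2$, so that $Z(S\setminus t)/Z(S)$ has norm at most $2$. Each ratio in the sum is a product of $|I|-1$ such inverse ratios for smaller sets. It therefore has norm at most $2^{|I|-1}$, and the bound above closes the induction.

Take $S=[t]$. The conditional mean of $y_t$ is then a series $\sum_\alpha c_\alpha\xi^\alpha$ of norm at most $1/2$. Its coefficients depend on the past but not on $\rho$.

The simulator chooses $\alpha$ with probability $|c_\alpha|\theta^{-|\alpha|}$. For each factor $\xi_I$ of $\xi^\alpha$, it asks a fresh user for a sign with mean $\theta\prod_{s\in I}f_s(x)$. This is an $(\epsilon,0)$-LDP bit. The simulator sets $y_t$ to the product of the answers times the sign of $c_\alpha$. With the remaining probability, $y_t$ is uniform.

With an unlimited supply of independent users, the output law is exactly $\mathbb E_{D\sim\rho^n}F_D$. The number $N_t$ of users consumed at step $t$ satisfies $\mathbb E\,18^{N_t}\le3/2$ given the past. So more than $n$ users are needed with probability at most $12^{-n}$.

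**Step 3: fixed datasets.** Let $H_D$ be the output law when the simulator runs on the shuffled dataset $D$ and stops arbitrarily if the users run out. Unused users send a uniform bit. The signed measure $e(D)=H_D-F_D$ is symmetric in the records. By Step 2,
$$\|\mathbb E_{D\sim\rho^n}e(D)\|_{TV}\le12^{-n}\qquad\text{for every }\rho .$$

We finish with a quantitative form of the completeness of order statistics (Halmos 1946). Let $\rho_S$ be the empirical distribution of $(x_i)_{i\in S}$. Inclusion–exclusion over the range of a map $[n]\to[n]$ gives
$$e(x_1,\dots,x_n)=\frac1{n!}\sum_{\emptyset\ne S\subseteq[n]}(-1)^{n-|S|}\,|S|^n\;\mathbb E_{D'\sim\rho_S^n}\,e(D').$$
The weights have absolute sum at most $2^nn^n/n!\le6^n$. Hence $TV(H_D,F_D)\le2^{-n}$ for every $D$. ∎
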